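# The Direction of Error in a Bandit Theory of Market Pricing

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The theory of price experimentation explains why a rational store may charge the wrong price forever. It says little about which wrong price that will be. In Rothschild's model [16] a store chooses among finitely many prices and sees whether each customer buys. His assumption (6) obliges the store to think it possible that raising its price will attract customers, and he saw little to be gained from weakening it. This paper asks what becomes of the store's mistakes when it knows that demand slopes downward.

The answer is that large mistakes acquire a direction. Suppose the store maximizes expected profit with discount factor $\delta$, and its prior has a continuous positive density on the closed set of downward sloping demand curves. Suppose prices are equally spaced, true sale probabilities are strictly decreasing and lie in $(0,1)$, and true profit is single-peaked. Write the probability of settling on a given price as $(1-\delta)^\gamma$. We prove the following as $\delta\to1$.

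(a) For a price $m$ steps too high, $\gamma$ is in the limit at least $1+\frac12+\dots+\frac1m$.

(b) For a price which is too low, $\gamma$ is at most an explicit constant which involves neither the number of steps nor the fineness of the grid.

(c) If instead the prior density is continuous and positive on all demand curves, sloping either way, then $\gamma$ is in the limit at least $m$ for an error of $m$ steps in either direction.

Statements (a) and (c) hold at every true demand curve of the kind described. Statement (b) holds outside a set of demand curves whose Lebesgue measure tends to zero. We do not show that this set is empty.

Subject to that qualification, two conclusions follow. First, on a fine grid, almost all patient stores which end up far from the right price are charging too little. Second, knowing the law of demand makes serious permanent underpricing more likely, by a factor which grows without bound with patience.

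Incomplete learning itself has been established in many settings [1, 4, 5, 10, 13]. Known results on direction are of other kinds. Some compare the experimenting price with the myopic one [14]. Others concern a seller whose buyers share one unknown valuation, and who may stop below it [1]. In that example an excessive price sells nothing and cannot persist. Here both errors can persist, and the question is their relative frequency. As far as we know it has not been raised before.

Section 2 describes the model and the reason for the asymmetry. Section 3 contains the proofs, and Section 4 gives an example and the limits of the results.

## 2. THE MODEL

A store can charge any of $K\ge2$ prices, with margins over cost $0<q_1<\dots<q_K\le1$. One customer arrives in each period $t=0,1,\dots$. If quoted price $i$, the customer buys with probability $\pi_i$, so expected profit is $u_i(\pi)=q_i\pi_i$. The store knows that the demand curve $\pi$ lies in

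$$\Theta=\{\pi:1\ge\pi_1\ge\dots\ge\pi_K\ge0\}.$$

Its prior has a density $g$ which is continuous and strictly positive on $\Theta$. The true demand curve $\Pi$ is an interior point of $\Theta$.

For each $\delta\in(0,1)$ fix a pure strategy which maximizes expected discounted profit. The store *settles on* $k$ if it charges every other price only finitely often. Define $\gamma_k(\Pi,\delta)\in[0,\infty]$ by

$$P_\Pi(\text{the store settles on }k)=(1-\delta)^{\gamma_k(\Pi,\delta)}.\tag{1}$$

A larger exponent means a rarer outcome.

We first give an informal account, which is not used in the proofs. A store stays at a price only after it has dismissed each better price at odds of about $1-\delta$. Without the law of demand, each dismissal requires its own run of bad luck. With it, a store whose price is too low needs only one such run. If nobody buys at the next price up, nobody will buy at any higher price.

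A store whose price is too high cannot be misled so cheaply. It knows that lower prices sell at least as well as its own, so the worst it can believe is that demand is flat. A small cut pays if it raises sales even slightly, and only a long misleading record can dismiss it. Such a record arises most easily at a nearby price, where it is no evidence against deeper cuts. A record just long enough to dismiss a deep cut is too short to dismiss a small one. Cuts of each order of magnitude therefore require their own bad luck, and this produces the harmonic series.

The difficulty is that the store decides where to experiment. If it worked downward from the highest price, each price would again require its own run of refusals. We must therefore find out how an exactly optimal strategy allocates its experiments. The prior is not a product measure, so the Gittins index theorem does not apply.¹

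> ¹ The logarithmic cost of experimentation is due to Lai and Robbins [12] and, in Bayesian form, to Lai [11]. Program (6) below is that of Graves and Lai [9], specialized to monotone demand. Fan and Glynn [6] show by a change of measure that efficient algorithms make large errors with polynomial probability, and we borrow this idea for Theorem II. Fudenberg and He [8] count the experiments of an optimal discounting agent facing independent arms, and study mistaken abandonment of the best arm in an example. Their results on correlated arms [7] give vanishing regret for priors comparable to product measures, which excludes priors confined to $\Theta$.

## 3. ANALYSIS OF THE MODEL

### A. *Preliminaries*

Put $\varepsilon=1-\delta$ and $L=\log(1/\varepsilon)$. Unless otherwise stated, limits are taken as $\delta\to1$, and estimates are asserted for $\delta$ near one. The letters $c,C$ denote positive constants independent of $\delta$. Distances are in the maximum norm.

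Attach to each price an infinite sequence of independent responses, to be used in order. Let $\mu_i(n)$ be the frequency of sales among the first $n$ responses to price $i$. Let $n_i(t)$ count the trials of $i$ in the first $t$ periods, and let $T_i=\lim_t n_i(t)$. We write $P_\pi,E_\pi$ when demand is $\pi$, and $\mathbf P,\mathbf E$ when $\pi$ is drawn from the prior.

Fix a price $k$. The prices below it and the prices above it form its two *sides*. Define

$$\Delta_i=\max_ju_j-u_i,\qquad G=u_k-\max_{i\ne k}u_i,\qquad z_j=u_k/q_j.$$

These are functions of $\pi$. Price $j$ is better than $k$ exactly when $\pi_j>z_j$. Let

$$d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad H(y)=d(0,y)=-\log(1-y).$$

The divergence $d$ is lower semicontinuous and convex in $y$. It lies between $2(x-y)^2$ and $(x-y)^2/[y(1-y)]$. Also $d(x,y)\ge d(x,x')+d(x',y)$ when $x'$ is between $x$ and $y$. Chernoff's inequality states that, for a closed interval $I$,

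$$P_\pi(\mu_i(n)\in I)\le\exp\{-n\min_{x\in I}d(x,\pi_i)\}.\tag{2}$$

The posterior $\nu_t$ has density proportional to $ge^{-F_t}$, where

$$F_t(\pi)=\sum_i n_i(t)\,d\big(\mu_i(n_i(t)),\pi_i\big).\tag{3}$$

**LEMMA 1.** *Let $\Sigma$ be a compact convex subset of the domain of $g$. Let the probability $\nu$ have density proportional to $ge^{-F}$ with respect to volume on $\Sigma$, where $F\ge0$ is convex. For $\lambda\in\Sigma$ and $0<\eta<1$,*

$$\nu(\|\pi-\lambda\|\le\eta)\ge(\min g/\max g)\,\eta^Ke^{-F(\lambda)}.$$

*Proof.* The map $\pi\mapsto(1-\eta)\lambda+\eta\pi$ sends $\Sigma$ into the set in question. Its Jacobian is at least $\eta^K$, and $F$ at the image of $\pi$ is at most $F(\lambda)+F(\pi)$. Change variables. ∎

The next lemma is the source of the harmonic series. It uses the decomposition into level sets familiar from isotonic regression [3].

**LEMMA 2.** *Let $\phi_1,\dots,\phi_r$ be convex and continuously differentiable on $[\alpha,\beta]$. On the set $\beta\ge y_1\ge\dots\ge y_r\ge\alpha$, let $\Phi(y)$ be $\sum\phi_i(y_i)$ minus its minimum. Let $b$ belong to this set, put $b_{r+1}=\alpha$, and let $\alpha<a_j\le b_j$ for $j$ in some index set $J$. Suppose $\Phi(y)\ge M$ whenever $y_j\ge a_j$ for some $j\in J$. Then*

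$$\Phi(b)\ge M\sum_{j\in J}\frac{b_j-b_{j+1}}{a_j-\alpha}.$$

*Proof.* Put $S_j(s)=\sum_{i\le j}\phi_i'(s)$, with $S_0=0$, and $N_y(s)=\#\{i:y_i>s\}$. Then

$$\sum\phi_i(y_i)=\sum\phi_i(\alpha)+\int_\alpha^\beta S_{N_y(s)}(s)\,ds.$$

Every nonincreasing function into $\{0,\dots,r\}$ equals some $N_y$ almost everywhere.

Let $\iota_j(s)$ be the largest minimizer of $S_i(s)$ over $i\ge j$. Since $S_i-S_{i'}$ is nondecreasing in $s$ for $i>i'$, each $\iota_j$ is nonincreasing. Also $\iota_j\ge\iota_0$. Hence $\Phi(y)=\int(S_{N_y}-S_{\iota_0})$, with a nonnegative integrand. For $j\ge1$ the function

$$\psi_j=S_{\iota_j}-S_{\iota_0}=\max\Big\{0,\ \min_{i\ge j}\max_{i'<j}(S_i-S_{i'})\Big\}$$

is nondecreasing.

Take $j\in J$. The function equal to $\iota_j$ below $a_j$ and to $\iota_0$ above it is nonincreasing, and represents a vector with $y_j\ge a_j$. So the average of $\psi_j$ over $[\alpha,a_j]$ is at least $M/(a_j-\alpha)$. Its average over $[b_{j+1},b_j]$ is no smaller, since neither endpoint has decreased. Inside that interval $N_b=j$, so the integrand of $\Phi(b)$ is at least $\psi_j$. Sum over $j\in J$. ∎

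### B. *Properties of Optimal Strategies*

Let $V(\nu)$ be maximal expected discounted profit under belief $\nu$, and let $W_i(\nu)$ be the maximum among strategies which begin with price $i$. Their finite horizon versions are maxima of finitely many integrals of polynomials, and converge uniformly. Thus $V$ and $W_i$ are continuous under weak convergence. An optimal strategy charges $i$ at time $t$ only if $W_i(\nu_t)=V(\nu_t)$.

The *regret* at $\pi$ of a strategy charging prices $i_0,i_1,\dots$ is $E_\pi\sum_t\delta^t\Delta_{i_t}(\pi)$. The least expected regret under $\nu$ is

$$R(\nu)=\varepsilon^{-1}\int\max_iu_i\,d\nu-V(\nu).$$

We use one published bound. For rewards in $[0,1]$, the rule UCB1 satisfies $E_\pi n_i(t)\le8\Delta_i^{-2}\log t+5$ whenever $\Delta_i>0$ [2, proof of Theorem 1]. The discounted number of trials of $i$ is $\varepsilon\sum_t\delta^tn_i(t+1)$, which is at most $1/\varepsilon$. By Jensen's inequality, the regret $r_0$ of UCB1 therefore satisfies

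$$r_0(\pi)\le C\sum_{i:\Delta_i>0}\min\{L/\Delta_i,\ \Delta_i/\varepsilon\}.\tag{4}$$

Each difference $u_i-u_j$ with $i\ne j$ has a bounded prior density. Hence

$$\sup r_0\le C\sqrt{L/\varepsilon},\qquad R(\nu_0)\le\mathbf Er_0\le CL^2.\tag{5}$$

**LEMMA 3.** *Let $\eta>0$. If $\pi_k$ is known under $\nu$ and $W_k(\nu)=V(\nu)$, then $\nu(\pi_j\ge z_j+\eta)\le C\varepsilon L$ for $j\ne k$, uniformly in $\nu$.*

*Proof.* Charging $k$ leaves $\nu$ unchanged, so $V(\nu)=u_k/\varepsilon$. Consider charging $j$ for $n=\lceil2L/\eta^2\rceil$ periods, keeping it if the frequency of sales is at least $z_j+\eta/2$, and otherwise returning to $k$. By (2), this test errs with probability at most $\varepsilon$ when $\pi_j\le z_j$ or $\pi_j\ge z_j+\eta$. The deviation cannot be profitable, so

$$0\ge-n+\delta^n\varepsilon^{-1}\big[(1-\varepsilon)q_j\eta\,\nu(\pi_j\ge z_j+\eta)-\varepsilon\big].$$

Since $\delta^n\to1$, the result follows. ∎

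Let $e_t=\max_i\int u_i\,d\nu_t-\int u_{i_t}d\nu_t$ be the profit knowingly sacrificed in period $t$. The next lemma is a form of the bound of Rosenberg, Solan, and Vieille [15]. The sum in it is not discounted.

**LEMMA 4.** *Under an optimal strategy starting from belief $\nu$, the expectation of $\sum_te_t$ is at most $R(\nu)$.*

*Proof.* Write $V_t=V(\nu_t)$, and $\mathbf E_t$ for expectation given the history. The store can always hold its price fixed, so $\varepsilon\mathbf E_tV_{t+1}\ge\max_i\int u_i\,d\nu_t$. Bellman's equation gives

$$\mathbf E_tV_{t+1}-V_t=\varepsilon\mathbf E_tV_{t+1}-\int u_{i_t}d\nu_t\ge e_t.$$

Take expectations and sum. The expectation of $V_t$ never exceeds $\varepsilon^{-1}\int\max_iu_i\,d\nu$. ∎

We now determine how the store allocates its experiments. Let $\theta\in\Theta\cap(0,1)^K$ have $G(\theta)>0$, and write $z_j=z_j(\theta)$. Assume that no $z_j$ equals one and that $J=\{j\ne k:z_j<1\}$ is nonempty. Let $d^+(x,y)$ equal $d(x,y)$ if $x<y$ and zero otherwise. For $x=(x_i)_{i\ne k}\ge0$ define

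$$\ell(x)=\sum_{i\ne k}\Delta_i(\theta)x_i,\qquad\kappa(x)=\min_{j\in J}\sum_{i\le j,\ i\ne k}x_i\,d^+(\theta_i,z_j).$$

These measure the cost of an allocation and the evidence it provides. Consider the program

$$v=\min\{\ell(x):\kappa(x)\ge1\}.\tag{6}$$

Its solution set $X$ is nonempty and compact, because $\theta_j<z_j$ and $\Delta_j(\theta)>0$ for $j\ne k$. By homogeneity, $\ell\ge v\kappa$.

**LEMMA 5.** *Let $T=(T_i)_{i\ne k}$. For each $\eta\in(0,1)$ there is an open neighborhood $U$ of $\theta$ such that, for every nondegenerate closed cube $Q\subset U\cap\Theta$,*

$$\liminf\mathbf P\big(\operatorname{dist}(T/L,X)\le\eta\ \big|\ \pi\in Q\big)\ge1-\eta.$$

*Proof.* Let $\mathcal D=\{x\ge0:\ell(x)\le v+1\}$, a compact set. Choose $s\in(0,1)$ so that $\kappa(x)\ge1-s$ and $\ell(x)\le v+s$ imply $\operatorname{dist}(x,X)\le\eta/2$. Then choose $0<\zeta<\min\{s,1/10\}$ with

$$(1+\zeta)^3v-(1-\zeta)v\le\eta s.\tag{7}$$

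Put $w=\lceil\sqrt L\rceil$ and $\tau=\lceil1/(\varepsilon L)\rceil$, so that $\delta^\tau\to1$. Let $\xi=(n_i(\tau)/L)_{i\ne k}$. We construct a test and use it to show that $\xi$ is nearly as cheap as a solution of (6). We then show that $\xi$ is nearly feasible, and that few experiments follow time $\tau$.

*Step 1: A test.* Given a small $\rho>0$ and integers $n=(n_i)_{i\ne k}$, set $n_k=\lceil L/\rho\rceil$. Let $\mathcal T(n)$ be the event that $|\mu_i(n_i)-\theta_i|\le\rho$ for every $i$ with $n_i\ge\rho L$. We claim that, if $\rho$ is small enough,

$$P_\pi(\mathcal T(n))\le\varepsilon^{\kappa(n/L)-\zeta}\quad\text{whenever }n/L\in\mathcal D,\ \pi\in\Theta,\ G(\pi)\le2\rho.\tag{8}$$

Put $x=n/L$, and let $y_i$ be the point of $[\theta_i-\rho,\theta_i+\rho]$ nearest $\pi_i$. By (2), the probability is at most $\varepsilon$ raised to the power

$$\rho^{-1}d(y_k,\pi_k)+\sum_{i\ne k:\ x_i\ge\rho}x_i\,d(y_i,\pi_i).$$

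Suppose this power were below $\kappa(x)-\zeta$ along a sequence with $\rho\to0$. A limit point $(x,\pi)$ would have $\pi_k=\theta_k$, $G(\pi)\le0$, and $\sum_{x_i>0}x_id(\theta_i,\pi_i)\le\kappa(x)-\zeta$. But then $\pi_j\ge z_j$ for some $j\in J$, so $\pi_i\ge z_j$ for all $i\le j$. The last sum is therefore at least $\kappa(x)$. This contradiction proves (8).

Fix such a $\rho<1$ with $G(\theta)>2\rho$. Choose $U$ so that on it $G>2\rho$, $\|\pi-\theta\|<\rho/2$, and each $\Delta_i(\pi)$ is within a factor $1+\zeta$ of $\Delta_i(\theta)$. Summing (2) over sample sizes shows that all the events $\mathcal T(n)$ occur together with probability tending to one, uniformly on $U$.

*Step 2: The cost of $\xi$.* Take $x^*\in X$ and $n_i=\lceil(1+\zeta)x_i^*L\rceil$ for $i\ne k$. Then $\kappa(n/L)\ge1+\zeta$, and $n/L\in\mathcal D$ by (7). Consider charging each price $i$ for $n_i$ periods, then charging $k$ forever if $\mathcal T(n)$ occurs and starting UCB1 otherwise. By (8), the regret $r_1$ of this strategy satisfies

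$$r_1(\pi)\le\sum_i\Delta_i(\pi)n_i+1+P_\pi(\mathcal T(n)^c)\,r_0(\pi).$$

Thus $\mathbf Er_1\le CL^2$. Since $r_0\le CL$ on $U$, we also have $r_1\le((1+\zeta)^2v+o(1))L$ uniformly there.

Now consider first charging every price $w$ times. If the vector of frequencies lies in $Q$, start the strategy just described with fresh data. Otherwise start the optimal strategy with fresh data. Let $\beta(\pi)$ be the probability of the first case. Then $\beta\to1_Q$ almost everywhere, and $\beta\le e^{-c\sqrt L}$ outside $U$.

Let $r$ be the regret of the optimal strategy. Optimality gives $\mathbf Er\le Kw+\mathbf E[\beta r_1+(1-\beta)r]$. Therefore

$$\mathbf E[\beta r]\le Kw+\mathbf E[\beta r_1]\le\big((1+\zeta)^2v\,\nu_0(Q)+o(1)\big)L.$$

Put $Y=\min\{\ell(\xi),v+1\}$. On $Q$ we have $(1+\zeta)r(\pi)\ge\delta^\tau L\,E_\pi Y$. Since $Y$ is bounded,

$$\limsup\mathbf E[Y\mid\pi\in Q]\le(1+\zeta)^3v.\tag{9}$$

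*Step 3: The feasibility of $\xi$.* Let $b_t=\min_i\int\Delta_i\,d\nu_t$. This is a minimum of martingales, so $\mathbf Eb_t$ is nonincreasing. Hence $\tau\delta^\tau\mathbf Eb_\tau\le R(\nu_0)$. By (5) and Markov's inequality, $b_\tau\le\varepsilon L^4$ with probability tending to one.

Fix $j\in J$ and a number $z'\in(z_j,1)$. Given $\pi\in U\cap\Theta$, form $\lambda\in\Theta$ by replacing $\pi_i$ with $\max\{\pi_i,z'\}$ for $i\le j$. By taking $z'$ near $z_j$ and shrinking $U$, independently of $Q$ and $\delta$, we ensure that $\lambda_k=\pi_k$, that $\Delta_k(\lambda)>0$, and that

$$\sum_{i\ne k}x_i\,d(\pi_i,\lambda_i)\le\sum_{i\le j,\ i\ne k}x_i\,d^+(\theta_i,z_j)+\zeta/2\quad\text{for }x\in\mathcal D.\tag{10}$$

Price $k$ is strictly inferior near $\lambda$, and every other price is strictly inferior near $\pi$. Lemma 1 gives

$$b_\tau\ge c(\pi)\exp(-\max\{F_\tau(\pi),F_\tau(\lambda)\}),\qquad c(\pi)>0.$$

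When demand is $\pi$, the law of the iterated logarithm gives $F_\tau(\pi)=O(\log\log\tau)=o(L)$ almost surely. Since $\lambda_k=\pi_k$, the strong law then gives

$$F_\tau(\lambda)=L\sum_{i\ne k}\xi_i\,d(\pi_i,\lambda_i)+o(L)\quad\text{when }\xi\in\mathcal D.$$

Combine these facts with (10) for each $j\in J$. With conditional probability tending to one, either $\xi\notin\mathcal D$ or $\kappa(\xi)\ge1-\zeta$. In both cases $Y\ge(1-\zeta)v$. So (7) and (9) imply $\limsup\mathbf P(Y>v+s\mid\pi\in Q)\le\eta$.

Let $\mathcal E$ be the event that $\ell(\xi)\le v+s$, $\kappa(\xi)\ge1-\zeta$, and $\mathcal T(L\xi)$ occurs. We have shown that $\liminf\mathbf P(\mathcal E\mid\pi\in Q)\ge1-\eta$. On $\mathcal E$ we have $\operatorname{dist}(\xi,X)\le\eta/2$. The condition $\ell(\xi)\le v+s$ forces $n_k(\tau)\ge\tau/2\ge\lceil L/\rho\rceil$, so $\mathcal E$ is determined by the history at time $\tau$.

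*Step 4: The infinite future.* Sum (8) over the $O(L^K)$ possible values of $L\xi$ to obtain the first inequality below. The second follows from $\delta^\tau\mathbf E[\Delta_kn_k(\tau)]\le R(\nu_0)$ and (5).

$$\mathbf P(\mathcal E,\ G(\pi)\le2\rho)\le\varepsilon^{2/3},\qquad\mathbf E[1_{\mathcal E}\Delta_k]\le C\varepsilon L^3.\tag{11}$$

At time $\tau$ the store could charge each price $w$ more times. It could then keep $k$ forever if $G$, evaluated at the new frequencies, is at least $\rho$, and otherwise start UCB1. It would keep $k$ when $\Delta_k>0$, or reject $k$ when $G>2\rho$, with probability at most $Ce^{-cw}$. By (5) and (11),

$$\mathbf E[1_{\mathcal E}R(\nu_\tau)]\le Kw+Ce^{-cw}(L^3+L^2)+C\varepsilon^{2/3}\sqrt{L/\varepsilon}=O(\sqrt L).$$

Lemma 4 now gives $\mathbf E[1_{\mathcal E}\sum_{t\ge\tau}e_t]=O(\sqrt L)$.

For $t\ge\tau$, the process $1_{\mathcal E}\,\nu_t(G\le2\rho)$ is a nonnegative martingale with mean at most $\varepsilon^{2/3}$. By Doob's inequality, with probability tending to one it never exceeds $\rho/3$. In that case, on $\mathcal E$, every later trial of a price other than $k$ has

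$$e_t\ge2\rho(1-\rho/3)-\rho/3\ge\rho.$$

So the probability that $\mathcal E$ occurs and more than $\eta L/2$ such trials follow tends to zero. The same is true conditionally on $\pi\in Q$, since $\nu_0(Q)>0$ is fixed. ∎

### C. *The Main Results*

Write $z_j=z_j(\Pi)$ and $\Pi_{K+1}=0$. A store which knows $\Pi_k$ knows that demand at price $j$ is at least

$$f_j=\Pi_k\quad(j<k),\qquad f_j=0\quad(j>k).$$

The two sides enter our bounds through this floor. Define

$$A_k(\Pi)=\sum_{j:\ \Pi_j>z_j}\frac{H(\Pi_j)-H(\Pi_{j+1})}{H(z_j)-H(f_j)},\qquad B_k(\Pi)=\sum_j\frac{d(f_j,\Pi_j)-d(f_j,\Pi_{j+1})}{d(f_j,z_j)}.$$

The second sum is over those $j\ne k$ which have $z_j<1$ and lie on a side containing a price better than $k$.

**THEOREM I.** *For every interior point $\Pi$ of $\Theta$,*

$$\liminf\gamma_k(\Pi,\delta)\ge A_k(\Pi).$$

*If the prior instead has a continuous positive density on $[0,1]^K$, the same holds with $A_k(\Pi)$ replaced by $\sum_{j:\Pi_j>z_j}H(\Pi_j)/H(z_j)$.*

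*Proof.* Suppose the store settles on $k$ and $\mu_k(n)\to\Pi_k$. The latter holds almost surely. The likelihood of the record at $k$ concentrates at $\Pi_k$, while the other factors of the posterior are eventually fixed and continuous. Hence, as $t\to\infty$, $\nu_t$ converges weakly to a belief $\nu_\infty$ on $\Sigma=\{\pi\in\Theta:\pi_k=\Pi_k\}$. Its density is proportional to $ge^{-F}$, where $F(\pi)$ is

$$\sum_{i\ne k}T_i\,d(\mu_i(T_i),\pi_i)$$

minus the minimum of this sum on $\Sigma$. By continuity, $W_k(\nu_\infty)=V(\nu_\infty)$.

Fix a small $\eta>0$. Lemmas 1 and 3 give, uniformly over records,

$$F(\lambda)\ge(1-\eta)L\quad\text{if }\lambda\in\Sigma\text{ and }\lambda_j\ge z_j+2\eta\text{ for some }j\ne k.\tag{12}$$

The set $\Sigma$ is a product over the two sides. So $F$ is a sum of two functions, one for each side and each with minimum zero, and (12) holds for each separately.

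In the coordinate $y=H(\pi_i)$, the divergence $d(\mu,\pi_i)$ is a constant plus $(1-\mu)y-\mu\log(1-e^{-y})$, which is convex. Let $\pi\in\Sigma$ be within $\eta$ of $\Pi$. Apply Lemma 2 to each side, with $b_j=H(\pi_j)$, $a_j=H(z_j+2\eta)$, and the prices with $\Pi_j>z_j$ as the index set. Below $k$ use the interval $[H(\Pi_k),\beta]$ and let $\beta\to\infty$. Above $k$ use $[\alpha,H(\Pi_k)]$ and let $\alpha\to0$. The restricted minima converge to the unrestricted ones. We obtain

$$F(\pi)\ge A^\eta L\quad\text{for all }\pi\in\Sigma\text{ with }\|\pi-\Pi\|\le\eta,\tag{13}$$

where the constant $A^\eta$ tends to $A_k(\Pi)$ as $\eta\to0$.

Define the independent random variables

$$Z_i=\sup_{n\ge1}\ n\min_{|x-\Pi_i|\le\eta}d(\mu_i(n),x).$$

Since $\Pi$ is interior, the coordinates $\pi_i$, $i\ne k$, in (13) can be chosen separately. Thus settling on $k$ implies $\sum_{i\ne k}Z_i\ge A^\eta L$.

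If the $n$th term defining $Z_i$ exceeds $y\ge0$, the inequalities for $d$ give $n\,d(\mu_i(n),\Pi_i)\ge y+2n\eta^2$. By (2),

$$P_\Pi(Z_i>y)\le\sum_n2e^{-y-2n\eta^2}=Ce^{-y}.$$

So $E_\Pi e^{(1-\eta)Z_i}$ is finite. By Markov's inequality, the probability of settling on $k$ is at most $C\varepsilon^{(1-\eta)A^\eta}$. Let $\delta\to1$ and then $\eta\to0$.

For a prior on the cube, $\Sigma$ is a product over single prices. Apply Lemma 2 to each with $r=1$, letting $\alpha\to0$ and $\beta\to\infty$. The rest is unchanged. ∎

The next theorem bounds the probability of error from below.

**THEOREM II.** *Let $\Theta_k$ be the set of interior points of $\Theta$ at which $k$ is not a best price. For every $\eta>0$, the Lebesgue measure of*

$$\{\Pi\in\Theta_k:\gamma_k(\Pi,\delta)>B_k(\Pi)+\eta\}$$

*tends to zero.*

*Proof.* Almost every $\Pi^0\in\Theta_k$ has distinct profits and no $z_j$ equal to one. Fix such a point, at which $B_k$ is continuous. Form $\theta$ from $\Pi^0$ by flattening each side which contains a better price. Below $k$ flatten to the height $\Pi_k^0$. Above $k$ flatten to a small height in $(0,z_K)$. Then $\theta$ satisfies the hypotheses of Lemma 5.

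Program (6) separates into one program for each side. On a side flattened to height $f$, let $\sigma_j$ be the sum of the $x_i$ on that side with $i\le j$. The constraints are $\sigma_j\ge N_j$, where $N_j=1/d(f,z_j)$ if $z_j<1$ and $N_j=0$ otherwise. The $N_j$ are nondecreasing, so equality in all of them is feasible. The costs $\Delta_i(\theta)=u_k-q_if$ are positive and strictly decreasing in $i$. Summation by parts therefore expresses total cost as a combination of the $\sigma_j$ with positive weights. Hence every solution has $\sigma_j=N_j$.

Summing by parts again, we see that $\sum_{i\ne k}x_id(\theta_i,\Pi_i^0)$ is the same for all $x\in X$, and tends to $B_k(\Pi^0)$ as the height above $k$ tends to zero. A side which was not flattened contributes nothing. Fix the height so that this sum is below $B_k(\Pi^0)+\eta/2$.

Let $\alpha>0$. By continuity there is a positive $\eta'<\min\{\alpha,1\}$ such that

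$$\sum_{i\ne k}x_i\,d(\pi_i,\Pi_i)\le B_k(\Pi)+\eta/2\tag{14}$$

whenever $x,\pi,\Pi$ are within $\eta'$ of $X,\theta,\Pi^0$ respectively. Apply Lemma 5 with $\eta'$, taking $U$ within $\eta'$ of $\theta$. Let $\mathcal S$ be the event $\operatorname{dist}(T/L,X)\le\eta'$. On $\mathcal S$ the store settles on $k$, and $T_i\le CL$ for $i\ne k$.

Let $Q'$ be any sufficiently small closed cube centered at $\Pi^0$, and let $I$ be its $k$th edge. There is a closed cube $Q\subset U$, in the interior of $\Theta$, with the same $k$th edge. Call $p\in I$ *good* if $P_\pi(\mathcal S)\ge1/2$ for some $\pi\in Q$ with $\pi_k=p$. By Lemma 5, the fraction of $I$ which is not good is at most $C_g\alpha+o(1)$, where $C_g=2\max g/\min g$.

Suppose $\Pi\in Q'$ and $\Pi_k$ is good, and take the corresponding $\pi$. Let $\Lambda_i(n)$ be the log likelihood ratio of $\pi_i$ to $\Pi_i$ on the first $n$ responses to $i$. The event $\{T_i=n_i\text{ for all }i\ne k\}$ depends only on the first $n_i$ responses to each $i\ne k$ and on the whole sequence of responses to $k$. That sequence has the same law under $\pi$ and $\Pi$. Hence

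$$P_\Pi(\mathcal S)=E_\pi\Big[1_{\mathcal S}\exp\Big(-\sum_{i\ne k}\Lambda_i(T_i)\Big)\Big].$$

By Kolmogorov's inequality, $|\Lambda_i(n)-n\,d(\pi_i,\Pi_i)|\le L^{2/3}$ for all $i\ne k$ and $n\le CL$, with $P_\pi$-probability tending to one uniformly over $Q$ and $Q'$. So (14) gives

$$P_\Pi(\mathcal S)\ge\tfrac14\exp\{-(B_k(\Pi)+\eta/2)L-KL^{2/3}\}\ge\varepsilon^{B_k(\Pi)+\eta}.$$

The set in the theorem thus occupies at most a fraction $C_g\alpha+o(1)$ of $Q'$. By Vitali's covering theorem, finitely many disjoint cubes of this kind cover all of $\Theta_k$ except a set of measure at most $\alpha$. The measure in the theorem therefore has upper limit at most $(C_g+1)\alpha$, and $\alpha$ was arbitrary. ∎

Where the prices better than $k$ are exactly those above it, $A_k=B_k$. On that set the two theorems determine the exponent:

$$\gamma_k(\Pi,\delta)\to\sum_{j>k}\frac{H(\Pi_j)-H(\Pi_{j+1})}{H(z_j)}\quad\text{in measure.}$$

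We can now compare the two directions of error.

**THEOREM III.** *Let the margins be equally spaced. Consider the interior points $\Pi$ of $\Theta$ at which profit is single-peaked, so that $u_1<\dots<u_{k^*}>\dots>u_K$ for some $k^*$.*

*(a) At every such $\Pi$, if $k=k^*+m$ with $m\ge1$, then*

$$\liminf\gamma_k(\Pi,\delta)\ge1+\frac12+\dots+\frac1m.$$

*(b) Outside a set of such $\Pi$ whose Lebesgue measure tends to zero, every $k<k^*$ has*

$$\gamma_k(\Pi,\delta)\le\frac{q_K}{q_k(1-\Pi_k)}.$$

*(c) If the prior instead has a continuous positive density on $[0,1]^K$, then $\liminf\gamma_k(\Pi,\delta)\ge|k-k^*|$ at every such $\Pi$.*

*Proof.* (a) For $k^*\le j<k$ we have $u_j>u_{j+1}$ and $\Pi_{j+1}\ge z_{j+1}$. Therefore

$$\Pi_j-\Pi_{j+1}>\Pi_{j+1}(q_{j+1}/q_j-1)\ge z_j-z_{j+1}.$$

Since $H$ is increasing and convex, $H(\Pi_j)-H(\Pi_{j+1})\ge H(z_j)-H(z_{j+1})$. Put $h_i=H(z_{k-i})-H(\Pi_k)$ for $0\le i\le m$. Then

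$$A_k(\Pi)\ge\sum_{i=1}^m\frac{h_i-h_{i-1}}{h_i}.$$

The function $q\mapsto H(u_k/q)$ is convex and the margins are equally spaced, so $h_i$ is convex in $i$. As $h_0=0$, this gives $h_{i-1}\le(1-1/i)h_i$. The $i$th term is thus at least $1/i$, and Theorem I applies.

(b) No lower price is better than $k$. Since $y\le H(y)\le y/(1-y)$,

$$B_k(\Pi)=\sum_{j>k}\frac{H(\Pi_j)-H(\Pi_{j+1})}{H(z_j)}\le\frac{H(\Pi_{k+1})}{H(z_K)}<\frac{\Pi_k/(1-\Pi_k)}{q_k\Pi_k/q_K}.$$

The set on which the last inequality has slack less than $\eta$ has measure tending to zero with $\eta$. Apply Theorem II.

(c) At least $|k-k^*|$ prices are better than $k$. Each contributes more than one to the second bound in Theorem I. ∎

## 4. CONCLUSION

Let $M=q_K/[q_1(1-\Pi_1)]$. This number depends on the range of prices but not on how finely the range is divided. Under the hypotheses of Theorem III, suppose $1+\frac12+\dots+\frac1m>M$. Divide the probability of settling $m$ or more steps too high by the probability of settling on any one price which is too low. The ratio tends to zero in measure. This is so even if the low price forfeits most of the available profit and, on a fine grid, some of the high prices forfeit very little.

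Likewise, a price more than $M$ steps too low traps a store which knows the law of demand unboundedly more often than a store which does not, again in measure. There is no conflict with optimality. The informed store saves on experiments by letting one body of evidence rule out many prices, and so it is exposed to a single run of bad luck.

The constant $M$ is crude, and the asymmetry appears on modest grids. Take nineteen prices with $q_j=j/20$ and $\Pi_j=1-j/20$. The best margin is $0.50$, and the margins $0.40$ and $0.60$ each forfeit four percent of profit. Direct computation gives $B_8\approx1.78$ and $A_{12}\approx2.48$. For demand curves near this one, apart from a set of vanishing measure, the low error is eventually more frequent than the high one by a factor of at least $(1-\delta)^{-0.6}$.

The logarithmic growth in Theorem III(a) is of the right order. Let the grid divide a fixed interval of positive margins into steps of length $h$. Let $\Pi_j=D(q_j)$, where $D$ is strictly decreasing and Lipschitz with values in $(0,1)$, and let profit be single-peaked. For $k>k^*$, the $j$th term of $B_k$ has numerator $O((k-j)h^2)$ and denominator at least a constant times $(k-j)^2h^2$. Hence $B_k=O(\log K)$. For a price a fixed distance too high, both $A_k$ and $B_k$ are therefore of order $\log K$.

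These results concern rare errors of patient stores, with the grid fixed before $\delta$ tends to one. They do not describe impatient stores, a continuum of prices, or stores which know more about demand than the sign of its slope. Whether Theorem II holds without an exceptional set also remains open.
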